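# Visual Search with Unknown Feature Weights: Algorithms and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Avraham and Lindenbaum showed that a target which differs enough from all distractors can be found with $c$ recognition queries, where $c$ is the size of a metric cover of the scene. Their search must be told the metric. We ask what it costs not to know which features matter.

A scene has a fixed number $m\ge2$ of feature channels, combined by a weighted maximum with unknown weights. Let $c$ be the smallest cover size among the weights that isolate a target. For arbitrary channel metrics, the worst-case cost is $\Theta(c^2)$, whatever $m$ is. For channels that are vectors of bounded length or ultrametrics, it is $c^{\alpha_m}$ up to a polylogarithmic factor. Here $\alpha_m=\frac32,\frac85,\frac74,\frac{55}{31},\frac{47}{26},\dots$ is the largest electrical resistance of a planted binary tree with $m$ leaves. Hidden constants depend on $m$ and on the vector length.

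One deterministic algorithm, polynomial for fixed $m$, gives both upper bounds, and the lower bounds hold for randomized search. If the metric is instead an unknown norm on $\mathbb R^m$, the exponent lies between $(m-1)/2$ and $m$.

**Contents.** 1. Introduction. 2. Related Work. 3. Framework. 4. Analysis of Search with Unknown Weights. 5. Search with Unknown Feature Axes. 6. Discussion.

## 1. Introduction

A recognizer is expensive, so a vision system should apply it to as few candidates as possible. Avraham and Lindenbaum [AL03] order the candidates by their similarity to each other. Their algorithm, FLNN, always queries the candidate farthest from those already rejected. Suppose that some target is more than $d_0$ away from every distractor, and that $c$ sets of diameter at most $d_0$ cover the scene. Then FLNN needs at most $c$ queries, and no algorithm can promise fewer on all such scenes.

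They also observe that both the cost and the cover size are sensitive to the choice of features [AL03, §4.6]. Consider a search for a ripe fruit in a market stall. Color may single it out, while shape only scatters the distractors. In another stall the roles may be reversed, or a particular balance of the two may be needed. The right balance depends on the target, which has not yet been seen.

This leads to our question. *If some weighting of the features would let FLNN finish in $c$ queries, how many queries are needed when that weighting is unknown?*

The obvious method covers each of the $m$ channels separately and intersects the covers, at a cost of order $c^m$. One might hope instead to lose only a constant or a logarithm. Neither is the right answer in general.

| What is unknown | Lower bound | Upper bound |
|---|---|---|
| Nothing [AL03] | $c$ | $c$ |
| Weights of 2 low-dimensional channels | $\Omega(c^{3/2})$ | $O(c^{3/2})$ |
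| Weights of $m$ low-dimensional channels | $\Omega(c^{\alpha_m})$ | $O(c^{\alpha_m}\log^m c)$ |
| Weights of $m\ge2$ arbitrary channels | $\Omega(c^2)$ | $O(c^2)$ |
| A norm on $\mathbb R^m$, $m\ge 2$ | $\Omega(c^{(m-1)/2})$ | $O(c^m)$ |

In this table the number and dimension of the channels are fixed, and weighted channels are combined by a maximum. The exponent $\alpha_m$ is at most $2-1/m$, with equality when $m$ is a power of two. No bound depends on the number of candidates.

Section 2 reviews earlier work and section 3 sets up the model. Section 4 states the main theorems, proves the lower bounds (4.3), and then presents an algorithm that meets them (4.4). Section 5 treats an unknown norm.

## 2. Related Work

Treisman and Gelade [TG80] describe early vision as a collection of separate feature maps. In Wolfe's guided search [Wol94] these maps are combined with task-dependent weights. Duncan and Humphreys [DH89] explain search difficulty by two kinds of similarity: between targets and distractors, and among the distractors.

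The closest work is [AL03], which captures both kinds in one cover size. Avraham, Yeshurun and Lindenbaum [AYL08] extend these models with internal noise and use them to predict human performance. FLNN itself is the farthest-first traversal of Gonzalez [Gon85]. The cover bound of [AL03] concerns a given metric. To our knowledge, the cost of competing with the best of all weightings has not been studied.

Bressan, Cesa-Bianchi, Lattanzi and Paudice [BCLP21] recover all clusters of a set in $\mathbb R^m$ under a margin measured by unknown seminorms. Their margin is relative to the diameter of each cluster, and their query bound is logarithmic in the number of points and exponential in $m$. In general metric spaces they assume that the metrics are known.

Chakrabarty, Conroy and Sarkar [CCS25] study the approximability of choosing centers that serve several given metrics. Rao, Eom and Kim [REK26] pierce products of subtrees in terms of the packing number of the whole family. We pierce cells of a similar shape, but we control only the number of cells at each single choice of weights.

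Several of our tools are borrowed.

- Claim 4.7 is a form of the box theorems of Alon, Füredi and Katchalski [AFK85] and Bárány and Lehel [BL87].
- The algorithm ranks metrics by the Lovász number [Lov79].
- Claim 4.10 uses the standard linear algebra method and the smaller-half idea behind heavy paths [ST83].
- Section 5 uses a barycentric spanner [AK08] and the usual lifting to a paraboloid.

## 3. Framework

### 3.1. The context: several channels and one oracle

A *scene* is a set $X$ of $n$ candidates with $m$ *channels* $d_1,\dots,d_m$. Each channel is a pseudometric, so distinct candidates may have distance zero in it. A hidden labelling $l$ marks every candidate as a target or a distractor, and the scene with its labelling is a *task*. The algorithm sees the scene, and each query reveals one label.

### 3.2. Models of inner-scene similarity

For weights $w\in(0,\infty)^m$, let
$$d_w(x,y)=\max_i\, w_i\,d_i(x,y).$$
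The threshold $d_0$ of [AL03] is absorbed in the weights and equals 1. A small enough weight turns a channel off, so feature selection is included.

A channel is *$k$-dimensional* if $d_i(x,y)=\|f_i(x)-f_i(y)\|_p$ for some $f_i:X\to\mathbb R^k$ and $1\le p\le\infty$. It is *scalar* if $k=1$. It is *ultrametric* if $d_i(x,z)\le\max(d_i(x,y),d_i(y,z))$ always holds, as in a hierarchy of categories.

### 3.3. Measures of performance

The *cost* is the number of queries up to and including the first target. For a randomized algorithm we take its expectation.

## 4. Analysis of Search with Unknown Weights

### 4.1. Notations

Let $c_w$ be the least number of sets of $d_w$-diameter at most 1 that cover $X$. Let $G_w$ be the graph on $X$ that joins $x$ and $y$ when $d_w(x,y)>1$.

Vectors are compared coordinatewise. We write $p\vee q$ for the coordinatewise maximum and $t_I$ for the restriction of $t$ to $I\subseteq[m]=\{1,\dots,m\}$. We also set
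$$\rho_m=2^{2^{m-1}}+1,\qquad a\parallel b=\frac{ab}{a+b}.$$

### 4.2. A measure of difficulty, and the cost that it determines

**Definition 4.1** The weights $w$ *isolate* a target if its $d_w$-distance from every distractor exceeds 1. The *tuned cover size* $c^*$ of a task is the minimum of $c_w$ over all $w$ that isolate some target.

Given the minimizing weights, FLNN has cost at most $c^*$.

**Definition 4.2** Let $\alpha_1=1$ and
$$\alpha_m=1+\max_{0<j<m}\ \alpha_j\parallel\alpha_{m-j}.$$

Take a binary tree with $m$ leaves, add an edge above its root, and make every edge a unit resistor. By the series and parallel laws, $\alpha_m$ is the largest possible resistance between the top of this tree and its grounded leaves.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 1 | 3/2 | 8/5 | 7/4 | 55/31 | 47/26 | 123/67 | 15/8 |

Since $a\parallel b\le(a+b)/4$ and $\frac1j+\frac1{m-j}\ge\frac4m$, induction gives $\alpha_m\le2-1/m$. Equal splits give equality when $m$ is a power of two. The sequence is nondecreasing, again by induction, so it tends to 2.

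**Theorem 4.1 (arbitrary channels)** *Let $m\ge2$ and $c\ge3$ be integers.*

1. *There is a scene with $m$ channels on which every randomized algorithm has cost greater than $\frac12\lfloor(c-1)/2\rfloor^2$ for some labelling with $c^*\le c$.*
2. *The algorithm SMF of section 4.4 has cost at most $4\rho_m^3c^2$ on every task with $m$ channels and $c^*\le c$.*

**Theorem 4.2 (low-dimensional channels)** *Let $m,k\ge1$.*

1. *For every $c\ge4^m$ there is a scene with $m$ scalar channels on which every randomized algorithm has cost greater than $16^{-m}c^{\alpha_m}$ for some labelling with $c^*\le c$. The same holds with $m$ ultrametric channels.*
2. *If each of the $m$ channels is $k$-dimensional or ultrametric and $c^*\le c$, then SMF has cost at most $Kc^{\alpha_m}(\log_22c)^m$. For $m=2$ its cost is at most $Kc^{3/2}$. The constant $K$ depends only on $m$ and $k$.*

The lower bounds hold even if $c$ is known. SMF is not given $c$, uses only the distances, and runs in polynomial time for fixed $m$. The first parts of the theorems are proved in section 4.3 and the second parts in section 4.4.

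### 4.3. Bounds on all search algorithms

#### 4.3.1 A single hidden target

Call a scene *$c$-ambiguous* if for every $x\in X$ there are weights $w$ with $c_w\le c$ and $d_w(x,y)>1$ for all $y\ne x$.

**Claim 4.3** *On a $c$-ambiguous scene, every randomized algorithm has cost at least $(n+1)/2$ for some labelling with $c^*\le c$.*

**Proof:** Choose a single target uniformly at random. Each choice has $c^*\le c$. All answers before the target are negative, so for fixed random bits the order of the queries does not depend on the choice. The expected position of the target in that order is at least $(n+1)/2$. ∎

It remains to build large ambiguous scenes.

#### 4.3.2 Arbitrary channels

**Claim 4.4** *For every $q\ge1$ there is a $(2q+1)$-ambiguous scene with two channels and $q^2$ candidates.*

**Proof:** Number the cells of a $q\times q$ array by $1,\dots,n$, where $n=q^2$. For $x\ne y$ let
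$$d_1(x,y)=\begin{cases}n&\text{same row}\\2n+1-\min(x,y)&\text{otherwise,}\end{cases}\qquad
d_2(x,y)=\begin{cases}n&\text{same column}\\n+\max(x,y)&\text{otherwise.}\end{cases}$$
All these values lie in $[n,2n]$, so both functions are metrics.

For a candidate $t$, take $w_1=1/(2n-t)$ and $w_2=1/(n+t-1)$. Then $d_w(x,y)>1$ exactly when one of the following holds:

- the rows of $x$ and $y$ differ and $\min(x,y)\le t$;
- their columns differ and $\max(x,y)\ge t$.

Hence $t$ is at distance more than 1 from every other candidate. Split the candidates smaller than $t$ by rows, and those larger than $t$ by columns. Together with $\{t\}$, this gives at most $2q+1$ sets of diameter at most 1. ∎

Taking $q=\lfloor(c-1)/2\rfloor$ and adding $m-2$ zero channels proves Theorem 4.1(1).

#### 4.3.3 Scalar and ultrametric channels

**Claim 4.5** *For $c\ge4^m$ there is a $c$-ambiguous scene with $m$ scalar channels and at least $2\cdot16^{-m}c^{\alpha_m}$ candidates. There is also such a scene with $m$ ultrametric channels.*

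**Proof:** *The tree.* Take a tree $T$ of resistance $\alpha_m$, with leaves $1,\dots,m$, and send a unit current from its top to the leaves. Let $\theta_v$ be the current in the edge above node $v$, and let $U_v$ be the potential at $v$. Leaves have $U_v=0$. A node $v$ with left child $L$ and right child $R$ has
$$\theta_v=\theta_L+\theta_R,\qquad U_v=\theta_L+U_L=\theta_R+U_R .$$
At the root, $\theta_v=1$ and $\theta_v+U_v=\alpha_m$. Each of the two branches below an internal node has resistance less than 2, so together they have resistance less than 1. Thus $U_v\le\theta_v$ for all $v$.

Put $Q=c/2^{2m-1}\ge1$ and $n_v=\lceil Q^{\theta_v-U_v}\rceil\le2Q^{\theta_v-U_v}$. Let $T_v$ be the set of nodes in the subtree of $v$, and let $P_v=\prod_{u\in T_v}n_u$. Induction on the tree gives $\sum_{u\in T_v}(\theta_u-U_u)=\theta_v+U_v$, so
$$Q^{\theta_v+U_v}\le P_v\le2^{|T_v|}Q^{\theta_v+U_v}.\tag{1}$$

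*The scene.* A candidate is an assignment $a=(a_v)_{v\in T}$ of digits $a_v\in\{1,\dots,n_v\}$. By (1), there are at least $Q^{\alpha_m}\ge2\cdot16^{-m}c^{\alpha_m}$ candidates.

The *context* of $a$ at leaf $i$ lists the numbers $\pm a_v$ over the proper ancestors $v$ of $i$, from the root down. The sign is $+$ if $i$ is in the left subtree of $v$, and $-$ otherwise. Let $r_i(a)\ge1$ be the position of this context in the lexicographic order of all contexts at $i$. With $B=3m\max_vn_v$, define the $i$-th feature by
$$f_i(a)=a_iB^{-r_i(a)}.$$

*Isolation.* Fix $a$ and take $w_i=3B^{r_i(a)}$. Call a candidate $b$ *invisible* at $i$ if $r_i(b)>r_i(a)$. In that case $0<w_if_i(b)\le1/m$. Otherwise $w_if_i(b)$ is a positive multiple of 3, and it determines the pair $(r_i(b),b_i)$ because $1\le b_i<B$.

The candidate $a$ is visible at every leaf. Any $b\ne a$ has a different pair at some leaf, since every node lies on the path to some leaf. Hence $d_w(a,b)\ge2$.

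*The cover.* The *pattern* of $b$ at leaf $i$ is a blank if $b$ is invisible there, and is $(r_i(b),b_i)$ otherwise. Candidates with the same patterns at all leaves form a set of $d_w$-diameter at most 1.

Consider the candidates $b$ that agree with $a$ at all proper ancestors of $v$. Let $S_v$ be the number of different lists of patterns that they show on the leaves of $T_v$. We prove that
$$S_v\le2^{|T_v|}Q^{\theta_v}.$$
For a leaf, $S_v\le n_v$, which suffices. For an internal node there are three cases.

- The candidates with $b_v=a_v$ show at most $S_LS_R$ lists.
- If $b_v<a_v$, then $b$ is invisible at all leaves of $T_R$. Its other patterns are determined by $b_v$ and the digits in $T_L$, so each such value of $b_v$ gives at most $P_L$ lists.
- Symmetrically, each value $b_v>a_v$ gives at most $P_R$ lists.

Therefore, by induction and (1),
$$S_v\le S_LS_R+n_v\max(P_L,P_R)\le2^{|T_v|-1}Q^{\theta_v}+2Q^{\theta_v-U_v}\cdot2^{|T_v|-2}Q^{U_v}=2^{|T_v|}Q^{\theta_v}.$$
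At the root this yields $c_w\le2^{2m-1}Q=c$.

*Ultrametric version.* Let $d_i(b,b')=0$ if $b$ and $b'$ have the same pair at $i$, and let $d_i(b,b')=\max(1/r_i(b),1/r_i(b'))$ otherwise. This is an ultrametric. For $w_i=r_i(a)+\frac12$, we have $w_id_i(b,b')>1$ exactly when the patterns of $b$ and $b'$ at $i$ differ. The isolation and the cover follow as before. ∎

With Claim 4.3, this proves Theorem 4.2(1).

### 4.4. A search algorithm and its performance

#### 4.4.1 Simplest metric first

We would like to try the weights in order of increasing cover size, but that size is NP-hard to compute. We replace it by the Lovász number of the complementary graph.

For a graph $G$ on $X$, let $\vartheta(G)$ be the least $s$ for which some symmetric matrix $Z$ has $Z_{xx}=s$ for all $x$, has $Z_{xy}=0$ on the edges of $G$, and satisfies $Z\succeq\mathbf 1\mathbf 1^{\mathsf T}$. This number can be approximated within any constant factor in polynomial time [GLS81]. It has three standard properties.

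- **(a)** Every clique of $G$ has at most $\vartheta(G)$ vertices. To see this, evaluate $Z\succeq\mathbf 1\mathbf 1^{\mathsf T}$ on the indicator vector of the clique.
- **(b)** $\vartheta(G_w)\le c_w$. Partition $X$ into $c_w$ sets of diameter at most 1. Let $Z_{xy}=c_w$ within a set and $Z_{xy}=0$ across sets, and apply the Cauchy–Schwarz inequality.
- **(c)** $\vartheta(G\cup H)\le\vartheta(G)\vartheta(H)$. Multiply the two matrices entrywise and apply the Schur product theorem.

**SMF – Simplest Metric First:**

1. Choose one weight vector for each distinct graph $G_w$. There are at most $\big(\binom n2+1\big)^m$ such graphs, obtained by thresholding each channel.
2. For each chosen $w$, compute a score between $\vartheta(G_w)$ and $2\vartheta(G_w)$.
3. Process the chosen vectors in order of nondecreasing score, keeping all labels found so far. For the current $w$, make FLNN queries under $d_w$ as long as some candidate is at distance more than 1 from all labelled candidates. (Initially every candidate qualifies.)
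4. Stop at the first target.

**Claim 4.6** *If $c^*\le c$, then SMF finds a target. If it queries $x_1,\dots,x_N$ under the weights $w^1,\dots,w^N$, then*
$$\vartheta(G_{w^j})\le2c\quad\text{and}\quad d_{w^j}(x_h,x_j)>1\qquad\text{for all } j \text{ and all } h<j.\tag{2}$$

**Proof:** Let $w$ be the chosen vector with the same graph as the optimal weights. By (b), its score is at most $2c$. If its turn were completed, the isolated target would be within distance 1 of a labelled candidate, and that candidate would be a target. So SMF stops no later than the turn of $w$. The second inequality is the rule of step 3. ∎

From here on we use only (2).

#### 4.4.2 Arbitrary channels

**Claim 4.7** *Every sequence of $N\ge1$ vectors in $\mathbb R^m$ has two terms $p,q$, possibly equal, such that at least $N/\rho_m^3$ of its terms are at most $p\vee q$.*

**Proof:** Write $\rho=\rho_m$. We may assume $N>\rho^3$. By the Erdős–Szekeres theorem, any $s^2+1$ real numbers contain a weakly monotone subsequence of length $s+1$. Sort any $\rho$ terms by their first coordinate, and apply this theorem to each of the other $m-1$ coordinates in turn. Three terms remain, and the middle one lies between the outer two in every coordinate.

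By double counting, there are at least $\binom N3/\binom\rho3$ such triples. Some pair is the outer pair of at least
$$\frac{N-2}{3\binom\rho3}\ge\frac N{\rho^3}$$
of them. ∎

**Proof of Theorem 4.1(2):** Apply Claim 4.7 to $w^1,\dots,w^N$. If $w^j\le p\vee q$, then $G_{w^j}\subseteq G_p\cup G_q$. By (2), the candidates $x_j$ with $w^j\le p\vee q$ therefore form a clique in $G_p\cup G_q$. Properties (a) and (c) give $N/\rho_m^3\le(2c)^2$. ∎

#### 4.4.3 Point sets of small load

The exponent $\alpha_m$ comes from an extremal problem about dominance.

**Definition 4.3** For a finite set $M\subset\mathbb R^m$ and $t\in M$, let
$$D_M(t)=\{(I,u_I):\ I\subseteq[m],\ u\in M,\ u_I\le t_I\}.$$
The *load* of $M$ is $\max_{t\in M}|D_M(t)|$, and the empty set has load zero. Let $F_m(\lambda)$ be the supremum of the sizes of such sets with load at most $\lambda$.

In words, the load counts the projections that one point can dominate, over all sets of coordinates. Passing to a subset cannot increase it. Considering the largest point of a set shows that $F_1(\lambda)\le\lambda$.

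**Claim 4.8** *Split $[m]$ into nonempty sets $I$ and $J$. Suppose that $M$ has load at most $\lambda$, has at most $R_I$ distinct projections on $I$, and has at most $R_J$ distinct projections on $J$. Then for every $\mu>0$,*
$$|M|\le R_J\,F_{|I|}(\mu)+R_I\,F_{|J|}(\lambda/\mu).$$

**Proof:** Write the points as $(u,v)$ with $u\in\mathbb R^I$ and $v\in\mathbb R^J$. Let $M^v=\{u:(u,v)\in M\}$. Call $(u,v)\in M$ *light* if $|D_{M^v}(u)|\le\mu$, and *heavy* otherwise.

For fixed $v$, the vectors $u$ with $(u,v)$ light form a set of load at most $\mu$. This gives the first term.

For fixed $u$, let $H$ be the set of $v$ with $(u,v)$ heavy, and take $v\in H$. For each $(J',z)\in D_H(v)$, choose $v'\in H$ with $v'_{J'}=z$. Each of the more than $\mu$ elements $(I',y)$ of $D_{M^{v'}}(u)$ comes from a point $(u',v')\in M$ with $u'_{I'}=y\le u_{I'}$. Since also $z\le v_{J'}$, that point shows that
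$$\big(I'\cup J',(y,z)\big)\in D_M\big((u,v)\big).$$
Different choices of $(J',z)$ and $(I',y)$ give different elements. Hence $\mu\,|D_H(v)|\le\lambda$, so $H$ has load at most $\lambda/\mu$. This gives the second term. ∎

**Claim 4.9** *There are constants $K_m$ such that $F_m(\lambda)\le K_m\lambda^{\alpha_m}$ for all $\lambda>0$.*

**Proof:** Take $K_1=1$ and use induction on $m$. Let $M$ be nonempty with load at most $\lambda$, so that $\lambda\ge1$. By Claim 4.7 there are $p,q\in M$ such that $M_0=\{t\in M:t\le p\vee q\}$ has at least $|M|/\rho_m^3$ points.

Let $I=\{i:p_i\ge q_i\}$ and $J=[m]\setminus I$. Every $t\in M_0$ satisfies $t_I\le p_I$ and $t_J\le q_J$. So $M_0$ has at most $\lambda$ projections on $I$, and at most $\lambda$ on $J$.

If $I$ or $J$ is empty, then $|M_0|\le\lambda$. Otherwise put $a=\alpha_{|I|}$ and $b=\alpha_{|J|}$, and apply Claim 4.8 with $\mu=\lambda^{b/(a+b)}$:
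$$|M_0|\le K_{|I|}\,\lambda\mu^a+K_{|J|}\,\lambda(\lambda/\mu)^b=(K_{|I|}+K_{|J|})\,\lambda^{1+(a\parallel b)}.$$
The last exponent is at most $\alpha_m$. Thus $K_m=2\rho_m^3\max_{j<m}K_j$ works. ∎

#### 4.4.4 Low-dimensional channels

A *hierarchy* is a family of partitions of $X$ that is totally ordered by refinement. Given $m$ hierarchies, a *grid* is a choice of one partition from each. Its *cells* are the nonempty intersections of one block from each chosen partition.

**Claim 4.10** *Let $\Gamma_1,\dots,\Gamma_N$ be grids from $m$ hierarchies, each with at most $C$ cells. Suppose that for every $j$, the cell of $\Gamma_j$ that contains $x_j$ contains none of $x_1,\dots,x_{j-1}$. Then*
$$N\le K_m(2^mC)^{\alpha_m}(1+\log_2C)^m.$$
*For $m=2$ we also have $N\le47\,C^{3/2}$.*

**Proof:** *Binary splits.* In each hierarchy keep only the partitions that the grids use. The finest of them has at most $C$ blocks, which we call *atoms*. Add partitions so that hierarchy $i$ becomes a sequence $\Pi^i_1=\{X\},\Pi^i_2,\dots$ in which every step splits one block in two.

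Let $A^i_1=X$. For $t\ge2$, let $A^i_t$ be the part with fewer atoms in the split that creates $\Pi^i_t$, with ties broken arbitrarily. By induction on $s$, the indicator of every block of $\Pi^i_s$ is a linear combination of the indicators of $A^i_1,\dots,A^i_s$. Indeed, the indicator of the larger part of a split is that of the old block minus that of the smaller part.

A set $A^i_t$ with $a$ atoms has *rank* $\lfloor\log_2a\rfloor$. Suppose that $t<t'$ and that $A^i_t$ meets $A^i_{t'}$. Then $A^i_t$ contains the whole block that is split at step $t'$, so it has at least twice as many atoms as $A^i_{t'}$. Consequently:

> Within one hierarchy, the sets of any given rank $e$ are pairwise disjoint, and there are at most $C2^{-e}$ of them.

*A dimension count.* Let $\Gamma_j$ use the partitions with indices $s^j=(s^j_1,\dots,s^j_m)$. For an index vector $t$ write $A_t=\bigcap_iA^i_{t_i}$, and set
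$$M=\{t:\ A_t\ne\emptyset\text{ and }t\le s^j\text{ for some }j\}.$$
Let $g_j$ be the indicator of the cell of $x_j$ in $\Gamma_j$. It is a product of indicators of blocks. Expanding this product shows that $g_j$ lies in the span of the indicators of the sets $A_t$ with $t\in M$.

We have $g_j(x_j)=1$ and $g_j(x_h)=0$ for $h<j$. So $g_1,\dots,g_N$ are linearly independent, and $N\le|M|$.

*The load.* Divide $M$ into classes according to the ranks of $A^1_{t_1},\dots,A^m_{t_m}$. There are at most $(1+\log_2C)^m$ classes. Fix a class $M'$, a point $t\in M'$ with $t\le s^j$, and a set $I\subseteq[m]$.

To each projection $u_I\le t_I$ with $u\in M'$, assign the set $\bigcap_{i\in I}A^i_{u_i}$, which is $X$ if $I$ is empty. These sets are nonempty. They are unions of cells of $\Gamma_j$, because $u_I\le s^j_I$. They are pairwise disjoint, because the ranks are fixed. Hence there are at most $C$ such projections.

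So $M'$ has load at most $2^mC$, and Claim 4.9 gives the first bound.

*Two hierarchies.* A class with ranks $(e_1,e_2)$ has at most $C2^{-e_i}$ projections on coordinate $i$. Claim 4.8, with $\lambda=4C$ and the best $\mu$, bounds its size by $4C^{3/2}2^{-(e_1+e_2)/2}$. Summing over $e_1,e_2\ge0$ gives
$$N\le\frac{4C^{3/2}}{(1-2^{-1/2})^2}\le47\,C^{3/2}.$$
∎

**Proof of Theorem 4.2(2):** We attach a grid to every weight vector $w$.

- For an ultrametric channel, use the classes of the equivalence relation $d_i\le1/w_i$.
- For a $k$-dimensional channel, choose the integer $e$ with $2^e\le1/w_i<2^{e+1}$. Partition the candidates by the half-open cubes of the lattice $(2^e/k)\mathbb Z^k$.

As $w_i$ varies, these partitions form a hierarchy. Every block has $d_i$-diameter at most $1/w_i$. Every $d_i$-ball of radius $1/w_i$ meets at most $\kappa=(4k+1)^k$ blocks.

Let $\Gamma_j$ be the grid of $w^j$. Its cells have $d_{w^j}$-diameter at most 1, so by (2) the cell of $x_j$ contains no earlier query.

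By (2) and (a), a maximal clique of $G_{w^j}$ has at most $2c$ vertices. The $d_{w^j}$-balls of radius 1 around these vertices cover $X$, and each ball meets at most $\kappa^m$ cells. Claim 4.10 with $C=2\kappa^mc$ completes the proof. ∎

### 4.5. Illustration of the results: two and three features

The idea of Claim 4.5 is easiest to see in the plane. Take 100 groups of candidates, each a $100\times100$ array. From one group to the next, the spacing shrinks sharply along the first axis and grows sharply along the second.

Tune the weights to one group. That group needs $10{,}000$ covering sets. Every other group collapses along one axis and needs only 100. So whichever of the million candidates is the target, it can be found with at most $19{,}900$ queries by a search that knows the weights. Any search that does not know them needs half a million queries on average.

With three features, the tree has one leaf below the root and a pair of leaves on the other side. The current divides as $3/5$ and $2/5$. The root digit takes about $Q^{2/5}$ values, the lone leaf about $Q^{3/5}$, and each of the other three nodes about $Q^{1/5}$. The product is $Q^{8/5}$.

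## 5. Search with Unknown Feature Axes

### 5.1. Why separate channels matter

So far the channels were given, and only their weights were hidden. Now let $X\subset\mathbb R^m$, and suppose that a target is isolated by an unknown norm, which may mix the coordinates. Let $c^\circ$ be the least number of sets of diameter at most 1 that cover $X$, minimized over all norms that isolate some target.

**Theorem 5.1** *Let $m\ge2$ and $c\ge m-1$.*

1. *There is a scene on which every randomized algorithm has cost greater than $\frac12\big\lfloor\sqrt{c/(m-1)}\big\rfloor^{m-1}$ for some labelling with $c^\circ\le c$. This holds even if only Euclidean (Mahalanobis) norms are allowed.*
2. *There is a deterministic query order, depending only on $X$, whose cost is at most $2(2mc)^m$ whenever $c^\circ\le c$.*

We make no claim about the time needed to compute the order in part 2.

### 5.2. A bound on all search algorithms

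**Proof of part 1:** Let $a=\lfloor\sqrt{c/(m-1)}\rfloor$ and
$$X=\{(u,|u|^2):\ u\in\{1,\dots,a\}^{m-1}\}.$$
For the candidate above $v$, define the linear functional $\phi(u,z)=z-2\langle u,v\rangle$. On $X$ it equals $|u-v|^2-|v|^2$. So it takes at most $(m-1)a^2\le c$ values on $X$, all of them integers, and it is smallest only at $u=v$.

Use the norm $\|y\|=(4\phi(y)^2+\varepsilon^2|y|^2)^{1/2}$, where $\varepsilon>0$ is so small that $\varepsilon$ times the Euclidean diameter of $X$ is at most 1. The level sets of $\phi$ in $X$ then have diameter at most 1. The chosen candidate is at distance at least 2 from all the others. The argument of Claim 4.3 now applies, with $n=a^{m-1}$. ∎

### 5.3. A search order and its performance

**Proof of part 2:** The search runs in stages $g=1,2,4,\dots$. In stage $g$, for each of the finitely many labellings with $c^\circ\le g$, fix a norm that witnesses this inequality. For each fixed norm and each pair $x\ne y$ in $X$, choose a functional $\phi$ of dual norm 1 with $\phi(x-y)=\|x-y\|$. Let $\Phi$ be the finite set of these functionals.

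Choose from $\Phi$ a basis $\phi_1,\dots,\phi_h$ of its span with the largest absolute determinant. By Cramer's rule, every $\phi\in\Phi$ is a combination of this basis with coefficients in $[-1,1]$.

Each set $\phi_j(X)$ is covered by $g$ unit intervals. So $X$ splits into at most $mg$ parts on which $\phi_j$ varies by at most $1/m$. The common refinement of these $h\le m$ partitions has at most $(mg)^m$ cells. On each cell every $\phi\in\Phi$ varies by at most 1, so the cell has diameter at most 1 in every fixed norm.

Query one candidate from each cell. If $c^\circ\le g$, the cell of the isolated target contains only targets. The search therefore ends in a stage with $g<2c$, and the total cost is at most $2(2mc)^m$. ∎

## 6. Discussion

The cover size of [AL03] remains a measure of difficulty when the weights are unknown, but it must be raised to a power. For a fixed number of channels combined by a maximum, that power never exceeds 2. For an unknown norm it grows linearly with the dimension. Separate feature maps thus have a provable worst-case advantage over a representation whose relevant axes are unknown.

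**Other ways to combine channels.** For scalar channels, Theorem 4.2 also holds, with other constants, if the maximum is replaced by a weighted $\ell_p$ sum. If $w$ isolates a target for that sum with cover size $c$, then $mw$ isolates it for the maximum with cover size at most $m^mc$. The scene of Claim 4.5 works unchanged, since invisible coordinates are at most $1/m$.

For arbitrary channels, Theorem 4.1(2) fails for weighted sums. On $\{1,\dots,n\}$, take the metrics $d_1(x,y)=x+y$ and $d_2(x,y)=2n^2+\frac12-xy$ for $x\ne y$. For $x<y$, the sum $(t\,d_1+d_2)/(t^2+2n^2)$ exceeds 1 exactly when $x\le t\le y$. So every candidate $t$ is isolated with cover size at most 3, and the cost is linear in $n$.

**Precision.** The scalar features in Claim 4.5 have a number of bits polynomial in $c$, and a wide dynamic range is necessary. If the features are $\beta$-bit integers, each hierarchy in the proof of Theorem 4.2(2) has at most $\beta+1$ distinct partitions. Grids that agree in the first $m-1$ channels are nested and account for at most $C$ queries. Hence SMF has cost at most $2\cdot5^m(\beta+1)^{m-1}c$. The metrics of Claim 4.4 and the ultrametrics of Claim 4.5 need only polynomial range.

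**What remains open.** Our upper bounds in section 4 have constants that are doubly exponential in $m$, so they are aimed at a few channels. We do not know the best dependence on $m$. We also do not know whether the logarithmic factor in Theorem 4.2 can be removed for $m\ge3$, or what the exact exponent is for an unknown norm.
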